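\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{The Consistent Rules for Updating\\ Probabilities and Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find all rules for updating a positive prior on a finite set, given
finitely many linear constraints, that obey three axioms: invariance under
refinement of the variables, indifference to information that the posterior
already satisfies, and consistency of the marginals for independent
subsystems. No entropy, ranking or continuity is assumed. The rules are
averages of canonical distributions over a universal distribution of
temperatures, together with explicit limits of such averages. Exactly two are
local: maximum relative entropy and a discontinuous maximin rule. For
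finite-dimensional quantum systems, with invariance required for every
subalgebra, the same axioms have exactly one solution. It is a quantum maximin
rule.
\end{abstract}

\section{Introduction}

The method of Maximum relative Entropy (ME) updates a prior $q$ to the allowed
distribution that maximizes $S[P,q]=-\sum_x P(x)\log (P(x)/q(x))$. Its claim to
be the only consistent method \cite{SJ,Skilling} rests on the requirement that
independent systems may be treated either separately or jointly. The objective
of this paper is to find out exactly what that requirement implies.

It has usually been given one of two meanings. The first demands that the joint
posterior be the product of the separate ones. This leads to ME, but critics
object that it assumes an absence of correlations about which the information
is silent \cite{Karbelkar,Uffink,JK19}. The second admits only product
distributions as candidates. Caticha and Giffin \cite{CG} showed that, among
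local invariant entropies, it leaves the R\'{e}nyi--Tsallis family $S_\eta$ with
a universal $\eta$. They then appealed to experiment to obtain $\eta=0$, which
is ME.

There is a third meaning, which assumes nothing about posterior correlations:
the joint treatment must lead to the same conclusions about each system. This is
essentially the irrelevant information principle of Paris and Vencovsk\'{a}
\cite{PV}. Jizba and Korbel \cite{JK26} have recently singled it out, under the
name of marginal consistency, as what the wording of the axiom demands. They
tested it on particular R\'{e}nyi entropies but did not determine which rules
satisfy it.

Our main result, Theorem~\ref{main}, is the complete list of such rules, for
finite sets and linear constraints, under two further axioms called invariance
and obstinacy. Earlier characterizations of updating \cite{SJ,CG,PV,Csiszar,TLV}
use some form of locality and of regularity, and the classification of additive
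divergences \cite{MPST} starts from a numerical functional. We assume none of
these. The rules that survive are the normalized superstatistics of Beck and
Cohen \cite{BC} and certain limits of them. If locality is added only two remain
(Theorem~\ref{local}): ME, and the maximin rule studied for uniform priors by
Hawes \cite{Hawes}. In particular marginal consistency gives $\eta=0$ without an
experiment.

The closest mathematical precedent is due to Sandomirskiy, Sung, Tamuz and
Wincelberg \cite{SSTW}, who derive random coefficients logit from monotonicity,
continuity and an analogous condition on marginals. The idea that such a
condition forces a mixture is theirs, and the link between exchangeability and
mixtures of exponential families is classical \cite{DF}. In \cite{SSTW} an
additive payoff is part of the data. Here only a constraint set is given, so the
energies must be constructed, and without continuity they need not be
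commensurable.

Our second objective is to ask the same question about density matrices.
Quantum relative entropy has been derived from design criteria \cite{Vanslette},
but it is known to lack an exact extension property from subsystems \cite{MSR}.
We show that in finite dimensions exactly one rule obeys our axioms when
invariance is required for all subalgebras (Theorem~\ref{quantum}). It extends
maximin, so no extension of ME, entropic or otherwise, obeys them.

\section{Rules for updating probabilities}

A \emph{problem} is a pair $(q,C)$. Here $q$ is a strictly positive distribution
on a finite set $X$, and $C$ is a nonempty set of distributions on $X$ defined by
finitely many linear equalities and weak inequalities. An \emph{updating rule}
assigns to every problem a posterior $U(q,C)\in C$.

\medskip
\noindent\textbf{Axiom 1: Invariance.} \emph{Inferences about a variable, from
information about that variable, do not depend on how finely the system is
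described.}

\noindent If $\pi:X\to Y$ is onto and $\pi^{-1}C=\{P:\pi P\in C\}$, we require
$\pi U(q,\pi^{-1}C)=U(\pi q,C)$. Bijections are included, so the posterior shares
every symmetry of the problem.

\medskip
\noindent\textbf{Axiom 2: Obstinacy.} \emph{Information that the posterior
already satisfies changes nothing.}

\noindent If $U(q,C)\in C'\subset C$, we require $U(q,C')=U(q,C)$. The name is
from \cite{PV}. Any rule that selects the unique best distribution in a ranking
has this property, but we do not assume that a ranking exists.

\medskip
These axioms have two consequences. The first is that Jeffrey's rule, and hence
Bayes' rule, holds. The proof is a symmetry argument of the kind given by van
Fraassen \cite{vF}.

\begin{lemma}\label{jeffrey}
If $P=U(q,\pi^{-1}C)$, then $P/q$ is constant on each fiber of $\pi$.
\end{lemma}

\noindent\emph{Proof.} By Axiom 1, splitting states into cells does not change
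their posterior probabilities. Within a fiber, cells of equal prior mass get
equal posterior mass by symmetry. A smaller cell gets no more than a larger one,
as we see by splitting the larger one again. Split two states $x,y$ of one fiber
into $k_x$ and $k_y$ cells of prior mass $m$, with at most one smaller remainder
each. Then $k_yP(x)\le(k_x+1)P(y)$. Letting $m\to0$ gives
$q(y)P(x)\le q(x)P(y)$, and $x$ and $y$ can be exchanged. \qed

The second is that the posterior cannot be flattened without leaving $C$.

\begin{lemma}\label{flat}
Let $P=U(q,C)$ and $L=P/q$. If $w$ is a convex combination of vectors
$\delta_x-\delta_y$ with $L(x)<L(y)$, then $P+\varepsilon w\notin C$ for every
$\varepsilon>0$.
\end{lemma}

\noindent\emph{Proof.} Otherwise $P+\varepsilon w\in C$ for all small
$\varepsilon$. For each pair $(x,y)$ having weight $c>0$ in $w$, split off from
$x$ and from $y$ a cell of prior mass $\varepsilon c/(L(y)-L(x))$. Let $P'$ be the
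posterior of the refined problem and let $\iota$ be the involution that exchanges
the paired cells. It preserves the prior. By Lemma~\ref{jeffrey},
$\iota P'\neq P'$ and $\iota P'$ projects to $P+\varepsilon w$. The segment
$[P',\iota P']$ therefore lies in the refined constraint set, and Axiom 2 selects
$P'$ from it. But the segment is invariant under $\iota$ and $P'$ is not, which
contradicts Axiom 1. \qed

\section{The independence axiom}

Write $C_1\wedge C_2$ for the set of all joint distributions, correlated or not,
whose marginals lie in $C_1$ and $C_2$.

\medskip
\noindent\textbf{Axiom 3: Marginal consistency.} \emph{Information about an a
priori independent system does not affect inferences about the system of
interest.}

\noindent We require that the first marginal of $U(q_1\otimes q_2,C_1\wedge C_2)$
be $U(q_1,C_1)$. By Axiom 1 the same then holds for the second. This is weaker
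than requiring a product posterior. It differs from the new axiom of \cite{CG}
because the candidates are not restricted to products.

\medskip
To describe the solutions, define a \emph{temperature scale} to be a family,
possibly empty, of disjoint nonempty open intervals $I\subset(0,1)$, each with a
nondecreasing function $\beta_I:I\to(0,\infty)$. The \emph{energies} of the scale
are the following functions $a:(0,1)\to[0,\infty]$.
\begin{itemize}
\item[(i)] For each $I$ and $0<c<\infty$, the function equal to $0$ to the left
of $I$, to $c\beta_I$ on $I$, and to $\infty$ to the right of $I$.
\item[(ii)] For each $s\in[0,1]$ lying in no $I$, the \emph{step at $s$}, equal to
$0$ to the left of $s$ and to $\infty$ to the right.
\end{itemize}
We identify functions that agree almost everywhere, and scales that have the same
energies. Thus $\beta_I$ matters only up to a constant factor. We set
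$0\cdot\infty=0$. The energies are totally ordered and closed under nonnegative
linear combinations. The construction is an ordinal sum, as in \cite{MS}.

Let $a=(a_x)_{x\in X}$ be a family of energies, at least one of which is zero, and
put
\begin{equation}
q^a_u(x)=\frac{q(x)e^{-a_x(u)}}{Z(u)},\qquad p=\int_0^1du\;q^a_u ,
\label{mix}
\end{equation}
where $Z(u)$ normalizes $q_u^a$. We say that $a$ \emph{solves} $(q,C)$ if $p\in C$
and, for every $r\in C$,
\begin{equation}
\sum_x\bigl(r(x)-p(x)\bigr)^+a_x\;\le\;\sum_x\bigl(p(x)-r(x)\bigr)^+a_x
\quad\text{almost everywhere.}
\label{lag}
\end{equation}
This is the Lagrange condition $\sum_x(r(x)-p(x))a_x\le0$, written so that
infinite energies make sense.

\begin{theorem}\label{main}
For each temperature scale every problem has exactly one solution $a$, and the
rule $U(q,C)=p$ defined by eq.~(\ref{mix}) obeys Axioms 1--3. If $a^i$ solves
$(q_i,C_i)$, then
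\begin{equation}
U(q_1\otimes\dots\otimes q_n,\,C_1\wedge\dots\wedge C_n)
=\int_0^1du\;(q_1)^{a^1}_u\otimes\dots\otimes(q_n)^{a^n}_u .
\label{joint}
\end{equation}
Conversely, every rule that obeys Axioms 1--3 arises from exactly one temperature
scale.
\end{theorem}

Three cases deserve names. The single interval $(0,1)$ with constant $\beta$ gives
\emph{ME}. The same interval with a general $\beta$ gives \emph{superstatistics}.
A constraint $\langle f\rangle=F$ that some positive distribution satisfies then
leads to
\[
p(x)=\int d\mu(\beta)\,\frac{q(x)e^{-\beta\lambda f(x)}}{Z(\beta\lambda)} ,
\]
where $\mu$ is the law of $\beta(u)$. The multiplier $\lambda$ depends on the
problem, while $\mu$ is an arbitrary but universal distribution on $(0,\infty)$.

The empty family gives the \emph{maximin rule}. Every $p$ is a mixture of the
conditionings of $q$ on the upper level sets of $p/q$, so it has the form
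(\ref{mix}) with $a_x$ a step at some $s_x$. The ratio
$p(x)/q(x)=\int_0^{s_x}du/Z(u)$ increases strictly with $s_x$. Hence
eq.~(\ref{lag}) says the following.
\begin{quote}
(M) For every $r\ne p$ in $C$, among the states where $r$ and $p$ differ, the
least value of $p/q$ is attained at a state where $r<p$.
\end{quote}
This is the condition known in network theory as max-min fairness \cite{BG}.

We prove the first half of the theorem in Section~\ref{suff} and the converse in
Sections~\ref{ident} and~\ref{nonident}.

\subsection{Consistency of the temperature scales}\label{suff}

Fix a scale. We show that solutions exist, that they are unique, and that they
obey the axioms.

\subsubsection*{Proof}

\emph{Existence.} For $u<v$ put $\kappa(u,v)=\beta_I(v)/\beta_I(u)$ if $u$ and $v$
lie in the same $I$, and $\kappa(u,v)=\infty$ otherwise. Divide $(0,1)$ into $n$
equal cells with midpoints $u_k$. Let $b_1=1$ and
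$b_{k+1}=b_k\min\{\kappa(u_k,u_{k+1}),n\}$, and let $\beta^n$ equal $b_k$ on the
$k$th cell. Then
\begin{equation}
\beta^n(v)/\beta^n(u)\to\kappa(u,v)
\label{ratio}
\end{equation}
whenever $u<v$ avoid the countably many endpoints of the intervals and
discontinuities of the $\beta_I$.

Maximize $\sum_kS[P_k,q]/b_k$ over distributions $P_1,\dots,P_n$ whose average
$p^n$ lies in $C$. Let $X_C$ be the union of the supports of the members of $C$.
Since $S$ has infinite slope at the boundary, each optimal $P_k$ has support $X_C$.
Varying the $P_k$ at fixed average gives $P_k\propto q\,e^{-b_kE^n}$ for a single
function $E^n$, with minimum $0$ and equal to $\infty$ off $X_C$. Adding to $P_1$ a
small multiple of $r-p^n$ gives
\begin{equation}
(r-p^n)\cdot E^n\le0\qquad(r\in C).
\label{kkt}
\end{equation}

By Helly's selection theorem there is a subsequence along which
$\beta^n(u)E^n(x)$ converges to a nondecreasing $a_x(u)\in[0,\infty]$, and $E^n$
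vanishes at a fixed state. If $0<a_x<\infty$ on a set of positive measure, then
eq.~(\ref{ratio}) shows that $a_x$ has type (i). Otherwise $a_x$ jumps from $0$ to
$\infty$, and by eq.~(\ref{ratio}) it cannot do so inside an interval $I$. So each
$a_x$ is an energy, and $p^n$ tends to the $p$ of eq.~(\ref{mix}), which lies in $C$.

For large $n$, each inequality defining $C$ that is tight at $p^n$ is also tight at
$p$. Hence $p^n+\varepsilon(r-p)\in C$ for $r\in C$ and small $\varepsilon>0$, and
eq.~(\ref{kkt}) gives $(r-p)\cdot E^n\le0$. Multiply by $\beta^n(u)$, separate the
positive and negative terms, and take the limit. This is eq.~(\ref{lag}).

\emph{Uniqueness.} Suppose that $a\neq a'$ are solutions, with posteriors $p,p'$,
and put $v=p'-p$. Let $M$ be the largest of the energies $a_x,a'_x$ over the states
where $a_x\ne a'_x$. We may assume that $M=a_z>a'_z$.

Suppose first that $M$ is a step at $s$; necessarily $s<1$. Then $a=a'$ on $(0,s)$.
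If $a_x\ge M$ we have $v(x)=\int_s^1du\,q^{a'}_u(x)\ge0$, and the inequality is
strict for $x=z$. With $r=p'$, the left side of eq.~(\ref{lag}) is therefore
infinite on $(s,1)$. The right side contains only energies smaller than $M$, so it
is finite just to the right of $s$. This is a contradiction.

Suppose next that $M$ has type (i), with interval $I$. To the left of $I$ we have
$a=a'$. The set $Y$ of states whose energy is finite on $I$ is the same for $a$ and
$a'$, and it supports $v$. For $x\in Y$ write $a_x=\alpha_x\beta_I$ and
$a'_x=\alpha'_x\beta_I$ on $I$. The vectors $\alpha,\alpha'$ differ and both have
minimum $0$, so $\alpha-\alpha'$ is not constant. For $u\in I$ it follows that
\[
(\alpha-\alpha')\cdot(q^{a'}_u-q^a_u)
=\frac1{\beta_I(u)}\sum_{x\in Y}\bigl(q_u^{a'}(x)-q_u^a(x)\bigr)
\log\frac{q_u^{a'}(x)}{q_u^a(x)}>0 .
\]
To the right of $I$ we have $\alpha\cdot q_u^a=\alpha'\cdot q_u^{a'}=0$, so the
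left side is nonnegative there. Integration gives $(\alpha-\alpha')\cdot v>0$. But
eq.~(\ref{lag}) for $a$ and for $a'$, evaluated on $I$, gives
$\alpha\cdot v\le0\le\alpha'\cdot v$. This is again a contradiction.

\emph{The axioms.} A solution for $C$ is a solution for any smaller set containing
$p$, which gives Axiom 2. Next, eq.~(\ref{lag}) is preserved when the same
nonnegative combination of the $a_x$ is added to both sides. So if it holds for
$\pi r$, $\pi p$ and energies $a_y$, it holds for $r$, $p$ and energies $a_{\pi(x)}$.
This gives Axiom 1. Apply the same remark to each coordinate projection of a product
and add the inequalities. We find that $a^1_{x_1}+\dots+a^n_{x_n}$ solves the joint
problem, which gives eq.~(\ref{joint}) and Axiom 3. \qed

\subsection{Consistency for many identical subsystems}\label{ident}

Now let $U$ be any rule obeying Axioms 1--3. We show that its posteriors are
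averages of random distributions whose energies are totally ordered. The tool is
to treat many copies of each system jointly.

Write $\tau=(q_\tau,C_\tau)$ for a problem and $p_\tau$ for its posterior. For a
list $\tau_1,\dots,\tau_n$, with repetitions allowed, consider the joint posterior
$P=U(\bigotimes q_{\tau_i},\bigwedge C_{\tau_i})$. By Axioms 1 and 3 these
distributions are compatible with permuting and deleting entries of the list. By
Kolmogorov's theorem they are the joint laws of random variables $\xi_{\tau,i}$,
$i=1,2,\dots$, on one probability space. For each $\tau$ the sequence $\xi_{\tau,i}$
is exchangeable, so by de Finetti's theorem its empirical distribution converges
almost surely to a random distribution $\Pi_\tau$. Put
$\ell_{\tau x}=\Pi_\tau(x)/q_\tau(x)$. In a product of empirical frequencies the
terms with a repeated index are negligible in the limit, so
\begin{equation}
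L(x_1,\dots,x_n):=\frac{P(x_1,\dots,x_n)}{\prod_iq_{\tau_i}(x_i)}
=\mathbb{E}\prod_i\ell_{\tau_ix_i}.
\label{moments}
\end{equation}
Define random variables with values in $[0,\infty]$ by
\begin{equation}
A_{\tau x}=\log\frac{\max_y\ell_{\tau y}}{\ell_{\tau x}},
\quad\text{so that}\quad
\Pi_\tau(x)\propto q_\tau(x)e^{-A_{\tau x}},\quad p_\tau=\mathbb{E}\,\Pi_\tau .
\label{A}
\end{equation}
Let $\mathcal A$ be the set of finite nonnegative linear combinations of the
$A_{\tau x}$, over all problems.

\begin{lemma}\label{order}
The set $\mathcal A$ is totally ordered by almost sure inequality. For each $\tau$
some $A_{\tau x}$ vanishes almost surely. For each $r\in C_\tau$, eq.~(\ref{lag})
holds almost surely with $p=p_\tau$ and $a_x=A_{\tau x}$.
\end{lemma}

\subsubsection*{Proof}

Fix a finite set of problems and take a list with $N$ copies of each. Let $K$ be
the closed cone of vectors on the product space whose $i$th marginal lies, for
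every $i$, in the cone generated by $C_{\tau_i}-p_{\tau_i}$. Let $W$ be the convex
hull of the vectors $\delta_{\mathbf x}-\delta_{\mathbf y}$ with
$L(\mathbf x)<L(\mathbf y)$. If $w\in K\cap W$, then for small $\varepsilon$ the
vector $P+\varepsilon w$ is nonnegative and has allowed marginals, contrary to
Lemma~\ref{flat}. So $K$ and $W$ can be strictly separated. There is a function $H$
with $H\cdot w\ge0$ on $K$, and with $H(\mathbf x)<H(\mathbf y)$ whenever
$L(\mathbf x)<L(\mathbf y)$. (If $W$ is empty take $H=0$.)

The cone $K$ contains all vectors with zero marginals, so
$H(\mathbf x)=\sum_ih_i(x_i)$. Moreover $h_i\cdot(r-p_{\tau_i})\ge0$ for
$r\in C_{\tau_i}$. These properties survive averaging over permutations of the
copies. We may therefore take $h_i(x)=\text{const}-E^N_{\tau_ix}$, where
$\min_xE^N_{\tau x}=0$. Then
\begin{gather}
\sum_x\bigl(r(x)-p_\tau(x)\bigr)E^N_{\tau x}\le0\qquad(r\in C_\tau),\label{supp}\\
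\sum_iE^N_{\tau_ix_i}\le\sum_iE^N_{\tau_iy_i}\quad\Longrightarrow\quad
L(\mathbf x)\ge L(\mathbf y).\label{mono}
\end{gather}
We claim that, for nonnegative vectors $m,m'$ indexed by the pairs $(\tau,x)$,
\begin{equation}
m\cdot E^N\le m'\cdot E^N\text{ for infinitely many }N
\quad\Longrightarrow\quad m\cdot A\le m'\cdot A\ \text{ a.s.}
\label{transfer}
\end{equation}

Restrict to an infinite set of such $N$ on which each $E^N_\tau$ vanishes at a fixed
state $x_\tau$. Give the monomial $\ell^k=\prod\ell_{\tau x}^{k_{\tau x}}$ the weight
$k\cdot E^N$. Let $f,g$ be monomials that have equal degrees in each problem, and
suppose that $f$ weighs no more than $g$ for all these $N$. For any other monomial
$h$, take $N$ large and complete $fh$ and $gh$ to degree $N$ in each problem by
adding the same states to both. Apply eqs.~(\ref{moments}) and (\ref{mono}), and
average the added states over their priors. Since $\sum_xq_\tau(x)\ell_{\tau x}=1$,
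we get
\[
\mathbb{E}[(f-g)h]\ge0 .
\]
A nonnegative continuous function on a product of simplices is the uniform limit of
its Bernstein polynomials, which are nonnegative combinations of monomials. We may
thus replace $h$ by $(g-f)^+$, and it follows that $f\ge g$ almost surely.

In particular $\ell_{\tau x_\tau}=\max_y\ell_{\tau y}>0$, so $A_{\tau x_\tau}=0$. For
integer $m,m'$, multiply $\ell^m$ and $\ell^{m'}$ by powers of the
$\ell_{\tau x_\tau}$ to equalize their degrees. The resulting inequality $f\ge g$ is
$e^{-m\cdot A}\ge e^{-m'\cdot A}$. For real coefficients, approximate $m$ from below
and $m'$ from above by rational vectors with unchanged supports. This proves
eq.~(\ref{transfer}).

For any $m,m'$, one of the two inequalities between $m\cdot E^N$ and $m'\cdot E^N$
holds infinitely often, so $\mathcal A$ is totally ordered. The last assertion of
the lemma follows from eqs.~(\ref{supp}) and (\ref{transfer}). \qed

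\subsection{A common scale for non-identical subsystems}\label{nonident}

The order on $\mathcal A$ compares energies that belong to different systems. We
now show that it forces all systems to share one temperature scale. This step
corresponds to the argument in \cite{CG} that $\eta$ is universal.

Let $A,B\in\mathcal A$, and let $c=\sup\{t\ge0:tA\le B\text{ a.s.}\}$. Every $tA$ is
comparable with $B$. If $0<c<\infty$ it follows that $B=cA$. If $c=\infty$, then
$B=\infty$ wherever $A>0$. If $c=0$, then $A=\infty$ wherever $B>0$. In every case
the pair $(A,B)$ lies almost surely on a nondecreasing curve, that is, it is
comonotone. A finite, pairwise comonotone family has the same joint law as the
family of its quantile functions on $(0,1)$. Denote the quantile function of $A$ by
$\hat A$.

The function $\hat A$ is positive and finite on the interval
\[
I_A=\bigl(\Pr[A=0],\,\Pr[A<\infty]\bigr),
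\]
zero to its left and infinite to its right. If $B=\infty$ wherever $A>0$, then
$\Pr[B<\infty]\le\Pr[A=0]$. Hence elements that are not proportional have disjoint
intervals, and when $I_A$ is empty the step of $\hat A$ lies in no $I_B$. The nonempty
intervals $I_A$, with $\beta_{I_A}=\hat A$, therefore form a temperature scale, and
every $\hat A$ is one of its energies. By eq.~(\ref{A}) and Lemma~\ref{order} the
family $(\hat A_{\tau x})_x$ solves $\tau$ and yields $p_\tau$. Thus $U$ is the rule
of this scale.

Finally, suppose that $U$ comes from some scale in which $a$ solves $\tau$. By
eqs.~(\ref{joint}) and (\ref{moments}), $\Pi_\tau$ has the same moments as $q^a_u$
with $u$ uniform, and hence the same law. So $a_x=\hat A_{\tau x}$. Every energy of
the scale occurs in this way: give two states that energy and zero, and let $C$
consist of the single distribution (\ref{mix}). The scale is therefore determined by
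$U$. This completes the proof of Theorem~\ref{main}. \qed

\subsection{Locality and the logarithmic entropy}

Call a rule \emph{local} if it has the following property. When the information
fixes $P(x)$ for all $x$ outside a domain $D$, the posterior on $D$ depends only on
the prior on $D$ and on the set of allowed restrictions $P|_D$. It does not depend on
the states outside $D$ or on how the remaining probability is shared among them.

\begin{theorem}\label{local}
Let $U$ obey Axioms 1--3.
\begin{itemize}
\item[(a)] $U$ is local if and only if it is ME or the maximin rule.
\item[(b)] Suppose that the joint posterior is a product for one pair of problems,
neither of whose posteriors is a conditioning $q(\cdot|D)$ of its prior. Then $U$ is
ME.
\end{itemize}
\end{theorem}

The maximin rule is discontinuous. Take a uniform prior on three states, and let $C$
be the segment from $(0.1,0.3,0.6)$ to $(0.1+\varepsilon,0.2,0.7-\varepsilon)$. By (M)
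the rule selects the first endpoint when $\varepsilon=0$ and the second when
$0<\varepsilon<0.1$. So ME is the only local rule obeying Axioms 1--3 that is
continuous in $C$.

Consider in particular an entropy $\sum_xq(x)\Phi(P(x)/q(x))$, with $\Phi$ strictly
concave and $\Phi(0)=\Phi(0^+)$. (If this value is $-\infty$, sum only over $X_C$.)
Its rule is local, obeys Axioms 1 and 2, and is continuous in the example above. It
therefore obeys Axiom 3 only if it is ME. This excludes every $S_\eta$ with
$\eta\neq0$.

\subsubsection*{Proof}

(a) ME is local because $S$ is a sum over states, and maximin is local by (M).
Conversely, let $U$ be local.

We first show that if the information fixes $P$ outside $D$, with $P(D)=t\in(0,1)$,
and otherwise says $P(\cdot|D)\in C$, then the posterior conditional on $D$ is
\begin{equation}
p_D:=U(q(\cdot|D),C).
\label{cond}
\end{equation}
Compare with a second problem, on $D$ and a copy $D'$ of $D$. Its prior is
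$t\,q(\cdot|D)$ on $D$ and $(1-t)q(\cdot|D)$ on $D'$. Its constraints on $D$ are as
before, and on $D'$ it fixes $P=(1-t)p_D$. This problem is solved by using the
energies of $p_D$ on both copies, so its posterior on $D$ is $t\,p_D$. Now adjoin to
each problem a state constrained to have probability zero. Such a state has infinite
energy and does not affect the solution. Its prior mass can be chosen so that the
two priors agree on $D$. Locality then gives eq.~(\ref{cond}).

If the scale has no interval, $U$ is maximin. Otherwise let $a$ be an energy of type
(i), and choose $b\in(0,\infty)$ in its essential range. Take $D=\{0,1,2\}$ and two
more states $z_1,z_2$. Give $z_2$ the unnormalized prior weight $e^{2cb}$ and the
others weight $1$. For $c,\lambda>0$, give $k\in D$ the energy $(c+k\lambda)a$, and
give $z_1,z_2$ the energies $0$ and $2ca$. These energies solve the problem that
fixes $P(z_1)$, $P(z_2)$ and the mean of $k$ given $D$ at their values under the
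mixture $p$ of eq.~(\ref{mix}). On $D$,
\[
p(k)\propto\int_0^1du\;\frac{e^{-k\lambda a(u)}}
{2\cosh\bigl(c(a(u)-b)\bigr)+e^{-cb}\sum_{j=0}^2e^{-j\lambda a(u)}} .
\]
The second term of the denominator is at most $3$. As $c\to\infty$ the weight
therefore concentrates where $a(u)$ is close to $b$. Thus $p(\cdot|D)$ tends to the
geometric distribution proportional to $e^{-k\lambda b}$, locally uniformly in
$\lambda$. The mean of this limit decreases from $1$ to $0$ as $\lambda$ increases.
Given $m\in(0,1)$, the intermediate value theorem lets us choose $\lambda=\lambda_c$,
convergent as $c\to\infty$, so that $p(\cdot|D)$ has mean exactly $m$. By
eq.~(\ref{cond}), updating the uniform prior on $D$ to any mean $m\in(0,1)$ gives a
geometric distribution.

The energies $(0,a,2a)$ on $D$ solve one of these problems. Their mixture is
therefore geometric, which means that
\[
\Bigl(\int du\,\frac{e^{-a}}{Z}\Bigr)^2=\int du\,\frac1Z\int du\,\frac{e^{-2a}}{Z}.
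\]
By the equality case of the Cauchy--Schwarz inequality $a$ is constant. Hence
$I=(0,1)$, $\beta_I$ is constant, and $U$ is ME.

(b) Evaluate eq.~(\ref{joint}) at a pair of states of zero energy. It shows that the
nondecreasing functions $1/Z_1(u)$ and $1/Z_2(u)$ have zero covariance. So one of
them, say $1/Z_1$, is constant. As $Z_1$ is a sum of nonincreasing terms, every
$a^1_x$ is constant. Since the posterior is not a conditioning, one of these
constants is positive and finite, and again $U$ is ME. \qed

\section{Quantum updating}

A system is now a finite-dimensional $C^*$-algebra $\mathcal M$, that is, a direct sum
of matrix algebras. We write $\rho(T)$ for the expected value of $T$ in the state
$\rho$. A problem consists of a faithful prior state $\sigma$ and a nonempty set $C$ of
states defined by finitely many linear equalities and weak inequalities. Axioms 2
and 3 read as before, with tensor products. Axiom 1 reads
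\[
U\bigl(\sigma,\{\rho:\rho|_{\mathcal N}\in C\}\bigr)\big|_{\mathcal N}
=U(\sigma|_{\mathcal N},C)
\]
for every unital $*$-embedding of an algebra $\mathcal N$ in $\mathcal M$,
automorphisms included. In words, when the information concerns a part of the
system, the inference about that part depends only on the prior for that part. On
commutative algebras these are the classical axioms.

\subsection{L\"{u}ders' rule and the maximin rule}

For a nonzero projection $Q$, L\"{u}ders' rule gives the state
$\sigma_Q(T)=\sigma(QTQ)/\sigma(Q)$. A \emph{chain} is a nonincreasing,
right-continuous family $Q_u$, $0\le u<1$, of nonzero projections. It takes finitely
many values. Put
\[
\rho^s=\int_0^sdu\;\sigma_{Q_u},\qquad\rho=\rho^1 .
\]
We say that the chain \emph{solves} $(\sigma,C)$ if $\rho\in C$ and, for every
$s\in[0,1)$,
\begin{equation}
r\in C,\ \ r\ge\rho^s\quad\Longrightarrow\quad r-\rho^s\text{ is supported in }Q_s .
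\label{qm}
\end{equation}
The posterior $\rho$ thus contains as large a multiple of the conditioned prior as the
information permits, and the remainder is treated in the same way.

\begin{theorem}\label{quantum}
Every quantum problem is solved by exactly one chain. The resulting rule
$U(\sigma,C)=\rho$ obeys Axioms 1--3, and it is the only rule on finite-dimensional
$C^*$-algebras that does.
\end{theorem}

\subsubsection*{Proof that the rule is consistent}

Suppose that the chain has been built on $[0,s)$ with $s<1$, and that some member of
$C$ dominates $\rho^s$. The positive functionals of the form $r-\rho^s$, $r\in C$, make
up a compact convex set $K_s$. Let $Q$ be the largest support of a member. Let $t>0$
be the largest number for which some member dominates $t\sigma_Q$, and set $Q_u=Q$ on
$[s,s+t)$. Condition (\ref{qm}) holds on this interval. Since $t$ is maximal, the
largest support in $K_{s+t}$ is strictly smaller than $Q$. So we reach $s=1$ after
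finitely many steps, and then $\rho\in C$.

If two solutions agree on $[0,s)$, their remainders $\rho-\rho^s$ have supports exactly
$Q_s$ and $Q'_s$. By eq.~(\ref{qm}) these are equal. By right continuity the two chains
agree everywhere. Taking $C=\{\rho\}$, we see also that each state is represented by
exactly one chain, which we call its chain.

Axiom 2 is immediate from eq.~(\ref{qm}). For Axiom 1, take the chain in $\mathcal N$
that solves $(\sigma|_{\mathcal N},C)$. It also solves the problem on $\mathcal M$,
because restriction preserves order and a positive functional is supported in $Q_s$
exactly when it vanishes on $1-Q_s$. For Axiom 3, the chain $Q^1_u\otimes Q^2_u$ solves
the joint problem. Indeed, a positive functional whose marginals are supported in
$Q^1_s$ and $Q_s^2$ is supported in their tensor product. \qed

\subsection{The maximin rule from the axioms}

Let $U$ be any quantum rule obeying Axioms 1--3. On commutative algebras it is given
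by a temperature scale. We show in turn that this scale is empty, that the
off-diagonal parts of certain posteriors are determined, and that eq.~(\ref{qm})
holds.

\subsubsection*{Proof}

\emph{Step 1: the scale has no interval.} Suppose that $a$ is an energy of type (i) on
$I=(u_0,u_1)$, and put $g=u_1-u_0$. Consider an event with prior probability $\alpha$
and zero energy, whose complement has energy $\lambda a$. Its posterior probability is
\[
F(\alpha,\lambda)=\int_0^1du\;\frac{\alpha}{\alpha+(1-\alpha)e^{-\lambda a(u)}} .
\]
This increases with $\alpha$. Its limit as $\lambda\to\infty$ is at least $1-u_0$, and
its limit as $\alpha\to0$ is $1-u_1$.

Choose distinct rank-one projections $A,B$ on $\mathbb C^2$ with $\|A-B\|\le g/4$. Let
$\sigma$ have density matrix $\varepsilon B+(1-\varepsilon)(1-B)$, with
$0<\varepsilon\le1/2$. Then $\sigma(A)\ge\alpha_0$ for some $\alpha_0>0$ independent of
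$\varepsilon$. Choose first $\lambda$, then $\lambda'$, then $\varepsilon$, so that
\[
F(\alpha_0,\lambda)\ge1-u_0-g/4,\qquad\lambda'>4\lambda/g,\qquad
F(\varepsilon,\lambda')\le1-u_1+g/4 .
\]
Take two qubits with prior $\sigma\otimes\sigma$, and put
$H=\lambda\,A\otimes1+\lambda'\,1\otimes B$. On the commutative algebra generated by
$A\otimes1$ and $1\otimes B$, the energies $(\lambda+\lambda'-H)a$ define a mixture $p$,
and they solve the problem $\langle H\rangle\ge p(H)$. Let $R$ be the posterior on the
two qubits for this same constraint. By Axiom 1 its marginals satisfy
$R_1(A)=F(\sigma(A),\lambda)$ and $R_2(B)=F(\varepsilon,\lambda')$. Hence
$R_1(B)-R_2(B)\ge g/4$.

Let $R'$ be $R$ with the qubits exchanged. Then
\[
R'(H)-R(H)=\lambda\bigl(R_2(A)-R_1(A)\bigr)+\lambda'\bigl(R_1(B)-R_2(B)\bigr)>0 .
\]
So $R'\ne R$, and $R'$ satisfies the constraint. Axiom 2 selects $R$ from the segment
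$[R,R']$, while Axiom 1 requires a symmetric posterior. This contradiction shows that
on commutative algebras $U$ is maximin.

\medskip
\emph{Step 2: if $\mathcal N$ is the unital algebra generated by the chain of a state
$\rho$, then the information that the state agrees with $\rho$ on $\mathcal N$ leads to
the posterior $\rho$.}

We begin with a general remark, which follows the characterization of L\"{u}ders' rule
in \cite{CZ}. Suppose that the information consists of fixing the state on a
commutative subalgebra, and that the ratio of posterior to prior has the same value
$\ell$ on all atoms below a projection $G$ of that subalgebra. Then the posterior $R$
satisfies
\begin{equation}
R(GTG)=\ell\,\sigma(GTG)\qquad(T\in\mathcal M).
\label{lueders}
\end{equation}
To see this, merge those atoms into the single atom $G$, and let $R_0$ be the posterior
for the weakened information. Any projection $P\le G$ commutes with the smaller
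subalgebra, so Axiom 1 and Lemma~\ref{jeffrey} give $R_0(P)=\ell\sigma(P)$. Thus $R_0$
satisfies the original information, and $R=R_0$ by Axiom 2. Such projections span
$G\mathcal MG$, which proves eq.~(\ref{lueders}).

Now let $R$ be the posterior for the information of Step 2, and let $P_i$ be the atoms
of $\mathcal N$. There are distinct numbers $s_i\in[0,1]$ such that $P_i\le Q_u$ exactly
when $u<s_i$. With $\ell_i=\int_0^{s_i}du/\sigma(Q_u)$ we have
\[
\rho(P_iTP_j)=\min(\ell_i,\ell_j)\,\sigma(P_iTP_j).
\]
We must show the same for $R$. For $i=j$ this is eq.~(\ref{lueders}). By taking adjoints
it remains only to treat $s_i<s_j$.

Adjoin an independent classical bit with atoms $e_0,e_1$ and prior
$(\varepsilon,1-\varepsilon)$. Constrain its distribution to be the mixture in which
$e_0$ has zero energy and $e_1$ has the step at $s_i$. By Axiom 3 the joint posterior
$\tilde R$ has marginal $R$. By Axiom 1 its restriction to
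$\mathcal N\otimes\mathbb C^2$ is given by eq.~(\ref{joint}), and by Axiom 2 we may regard
this restriction as the information. The ratio of posterior to prior equals $\ell_i$ on
each of $P_i\otimes e_0$, $P_i\otimes e_1$ and $P_j\otimes e_1$. With
$G=(P_i+P_j)\otimes e_1$, eq.~(\ref{lueders}) gives
\[
\tilde R(P_iTP_j\otimes e_1)=(1-\varepsilon)\,\ell_i\,\sigma(P_iTP_j).
\]
Also $\tilde R(P_i\otimes e_0)=\varepsilon\rho(P_i)$, so the Cauchy--Schwarz inequality
gives $|\tilde R(P_iTP_j\otimes e_0)|\le\sqrt\varepsilon\,\|T\|$. Add the two terms and
let $\varepsilon\to0$. We obtain $R(P_iTP_j)=\ell_i\sigma(P_iTP_j)$, and so $R=\rho$.

\medskip
\emph{Step 3: the chain of $\rho=U(\sigma,C)$ satisfies eq.~(\ref{qm}).} If the condition
fails inside an interval on which $Q_u$ is constant, it fails at the left endpoint. So
if it fails at all, there is a least $s$ at which it does, say for $r\in C$. Write
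$\rho=\rho^s+\nu$ and $r=\rho^s+\nu'$. After replacing $r$ by $(r+\rho)/2$, the support $Q$
of $\nu'$ is strictly larger than the support $Q_s$ of $\nu$. Since $s$ is least,
$Q\le Q_u$ for all $u<s$.

For $0<\lambda<1$ put $\nu_\lambda=(1-\lambda)\nu+\lambda\nu'$ and
$\rho_\lambda=\rho^s+\nu_\lambda\in C$. As $\nu_\lambda$ has support $Q$, the chain of
$\rho_\lambda$ equals $Q_u$ on $[0,s)$, equals $Q$ on some $[s,s+t)$, and then drops to
some $Q'<Q$. (Put $Q'=0$ if $s+t=1$.) For $P=Q-Q'$ we have
\[
\nu_\lambda\ge t\sigma_Q,\qquad\nu_\lambda(P)=t\,\sigma_Q(P).
\]
Evaluating the inequality at $Q-Q_s$, on which $\nu$ vanishes, shows that $t\to0$ as
$\lambda\to0$. On the other hand $\nu'$ dominates a fixed positive multiple of $\sigma_Q$.
So for small $\lambda$ we have $\nu'(P)>\nu_\lambda(P)$, and hence
$\rho_\lambda(P)>\rho(P)$.

Let $\mathcal N$ be generated by the chain of $\rho_\lambda$. The states $\rho$ and
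$\rho_\lambda$ agree on the atoms of $\mathcal N$ orthogonal to $Q$. Among the remaining
atoms, $P$ has the least ratio $\rho_\lambda/\sigma$. By (M), the maximin rule selects
$\rho_\lambda|_{\mathcal N}$ from the segment
$[\rho|_{\mathcal N},\rho_\lambda|_{\mathcal N}]$. Let $C'$ be the set of states whose
restrictions lie in this segment. By Axiom 1 and Step 1, $U(\sigma,C')$ agrees with
$\rho_\lambda$ on $\mathcal N$. By Axiom 2 and Step 2 it equals $\rho_\lambda$. The segment
$[\rho,\rho_\lambda]$ lies in both $C$ and $C'$, so Axiom 2 selects both of its endpoints.
This contradiction proves Theorem~\ref{quantum}. \qed

\section{Conclusions}

For finite sets and linear constraints, invariance, obstinacy and marginal consistency
determine the updating rule up to a temperature scale. Every such rule contains Bayes'
rule. Every such rule also behaves as if all systems were in contact with one heat bath
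whose temperature is uncertain. The universal constant $\eta$ of \cite{CG} is thus
replaced by a universal law for that uncertainty, and ME is the case in which there is
none. It is singled out by locality together with continuity, or by a single nontrivial
instance of uncorrelated updating.

For finite-dimensional quantum systems the same axioms leave no freedom. The one rule
they allow is discontinuous, because it extends maximin. Any continuous method of
updating density matrices, quantum ME included, must therefore give up one of the
three axioms. We have not treated infinite state spaces or nonlinear constraints.

\end{document}
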